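\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tT}{\mathrm{T}}

\begin{document}
\title{On the Convergence of the Weiszfeld-like Algorithm for Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust principal direction of a data set can be obtained by minimizing the sum of the Euclidean distances from the data to a line through the origin.
This energy is non-convex, and it has kinks at the directions of the data points, the anchor directions.
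Neumayer, Nimmer, Setzer and Steidl proposed a Weiszfeld-like minimization algorithm and proved that its whole sequence of iterates converges to a critical point.
We give a short proof of their theorem.
Each update is an ordinary Weiszfeld step for a majorant of the energy in the tangent plane, which yields a single descent inequality on the entire sphere.
The behavior near an anchor direction follows from one orthogonal projection that removes the singular terms.
The only result we quote is the classical {\L}ojasiewicz inequality for analytic functions, and we apply it at a point where the energy is smooth.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a line to centered data $y_1,\ldots,y_N\in\R^d$ is the basic step of principal component analysis (PCA).
For $a$ in the unit sphere $\Sd$, let $P_a:=I_d-aa^\tT$ be the orthogonal projection onto $a^\perp$, so that $\|P_ay\|$ is the Euclidean distance from $y$ to the line $\R a$.
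Classical PCA minimizes the sum of the squared distances, and a few outliers can dominate this sum.
Their influence is reduced by minimizing instead
\begin{equation}\label{eq:E}
E(a):=\sum_{i=1}^N\|P_ay_i\|,\qquad a\in\Sd .
\end{equation}
Zero vectors play no role, so we assume $y_i\neq0$ throughout.
The function $E$ is continuous, and it is smooth outside the finite \emph{anchor set}
\[
\cA:=\{\pm y_i/\|y_i\| : i=1,\ldots,N\}.
\]

Several algorithms are available for \eqref{eq:E} and for its analogue for subspaces of higher dimension.
Ding et al.\ \cite{DZHZ06} used a reweighted power iteration for a smoothed energy.
Keeling and Kunisch \cite{KK16} gave a locally convergent method with two parameters.
Lerman and Maunu \cite{LM18} studied iteratively reweighted least squares with regularized weights.
For a variant with dynamic smoothing, Lerman et al.\ \cite{LLMZ25} proved global linear convergence under conditions on the inliers and outliers.

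The Weiszfeld-like algorithm of Neumayer, Nimmer, Setzer and Steidl \cite{NNSS1} works with $E$ itself and has no parameters.
Their main theorem \cite[Theorem~4.7]{NNSS1} states that, from any starting direction, the whole sequence of iterates converges to a critical point, which may be an anchor direction.
The proof uses separate descent estimates on and off $\cA$, Ostrowski's theorem on the set of accumulation points, and a long expansion of the iteration near an anchor.
These are combined with the Kurdyka--{\L}ojasiewicz property of semi-algebraic functions and two abstract results of Attouch, Bolte and Svaiter \cite{ABS13}.
The companion paper \cite{NNSS2} takes the Kurdyka--{\L}ojasiewicz approach for subspaces of any dimension, under restrictions on the anchor points.
We are not aware of another proof of the theorem.

In this paper, we prove the theorem in full from two elementary lemmas.
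The first says that the decrease of the energy is at least half the slope times the step length.
For smooth functions, an inequality of this form is the strong descent condition of Absil, Mahony and Andrews \cite{AMA05}, and we follow their way of combining it with the {\L}ojasiewicz inequality.
The second lemma carries Kuhn's treatment of the anchor points in Weiszfeld's algorithm \cite{Kuhn73} over to the sphere.
The plan of excluding non-critical anchors by Kuhn's ratio test is already present in \cite{NNSS1}.
Our contribution is the majorant behind the first lemma and the projection behind the second, which replace the long computations.

\paragraph{Outline of the paper}
Section~\ref{sec:weiszfeld} recalls the classical ideas on which we build.
Section~\ref{sec:alg} states the algorithm and relates it to a geometric median problem in the tangent plane.
The convergence proof is given in Section~\ref{sec:conv}.
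Section~\ref{sec:remarks} compares it with the original proof, and Section~\ref{sec:concl} concludes.

\section{Weiszfeld's Algorithm for Weighted Medians}\label{sec:weiszfeld}

This section serves as motivation, and the proofs do not depend on it.
A weighted geometric median of points $x_i$ with weights $w_i>0$ minimizes the Fermat--Weber function $\sum_iw_i\|x-x_i\|$.
For a given point $x$, put
\[
G:=\sum_{x_i\neq x}w_i\frac{x_i-x}{\|x_i-x\|},\qquad
s:=\sum_{x_i\neq x}\frac{w_i}{\|x_i-x\|},\qquad
\alpha:=\sum_{x_i=x}w_i .
\]
Then $x$ is a minimizer exactly when $\|G\|\le\alpha$.
Otherwise, Weiszfeld's algorithm \cite{We37}, as stabilized in \cite{Os78,VZ01}, moves to
\begin{equation}\label{eq:classical}
x^+=x+\frac{\|G\|-\alpha}{s}\,\frac{G}{\|G\|}.
\end{equation}
We borrow two ideas from its analysis, for which \cite{BS15} is a good reference.
First, descent is obtained by bounding each nonzero distance by a quadratic function.
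Second, as Kuhn \cite{Kuhn73} observed, the summand that becomes singular as $x\to x_k$ drops out of the numerator of $x^+-x_k$.

\section{The Weiszfeld-like Algorithm and its Majorant}\label{sec:alg}

We use the same notation on and off the anchor set.
For $a\in\Sd$, let
\[
\cK_a:=\{k: P_ay_k=0\},\qquad
\alpha_a:=\sum_{k\in\cK_a}\|y_k\|,\qquad
C_a:=\sum_{i\notin\cK_a}\frac{y_iy_i^\tT}{\|P_ay_i\|}.
\]
Thus $\alpha_a>0$ if and only if $a\in\cA$.
The vector $C_aa$ has the orthogonal decomposition $C_aa=s_aa+G_a$, where
\begin{equation}\label{eq:sG}
s_a:=\sum_{i\notin\cK_a}\frac{\langle a,y_i\rangle^2}{\|P_ay_i\|},\qquad
G_a:=P_aC_aa=\sum_{i\notin\cK_a}\langle a,y_i\rangle\frac{P_ay_i}{\|P_ay_i\|}.
\end{equation}
Near any $a\in\Sd\setminus\cA$, the extension
\[
f(x):=E\Big(\frac{x}{\|x\|}\Big)=\sum_{i=1}^N\Big(\|y_i\|^2-\frac{\langle x,y_i\rangle^2}{\|x\|^2}\Big)^{1/2}
\]
of $E$ to $\R^d\setminus\{0\}$ is real analytic, because all radicands are positive.
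Differentiation gives
\begin{equation}\label{eq:grad}
\nabla f(a)=-G_a,\qquad a\in\Sd\setminus\cA .
\end{equation}

Following \cite{NNSS1}, we call $a\in\Sd$ a \emph{critical point} of $E$ if
\[
\|G_a\|\le\alpha_a .
\]
Off $\cA$ this means that the gradient vanishes, and on $\cA$ it is the anchor condition of \cite[Section~4]{NNSS1}.
If $a$ is not critical, then $G_a\neq0$, and hence $s_a>0$ by \eqref{eq:sG}.
In this case we define
\begin{equation}\label{eq:T}
h_a:=\frac{\|G_a\|-\alpha_a}{s_a}\,\frac{G_a}{\|G_a\|}\in a^\perp\setminus\{0\},
\qquad
T(a):=\frac{a+h_a}{\|a+h_a\|}.
\end{equation}
If in addition $a\notin\cA$, then $a+h_a=C_aa/s_a$, so that
\begin{equation}\label{eq:power}
T(a)=\frac{C_aa}{\|C_aa\|}.
\end{equation}

\begin{algorithm}[htb]
\caption{The Weiszfeld-like algorithm of \cite{NNSS1}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $y_1,\ldots,y_N\in\R^d\setminus\{0\}$ and $a^{(0)}\in\Sd$
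\For{$r=0,1,\ldots$}
\State \textbf{if} $a^{(r)}$ is critical \textbf{then} stop
\State $a^{(r+1)}:=T(a^{(r)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Formulas \eqref{eq:power} and \eqref{eq:T} are the two branches of \cite[Algorithm~1]{NNSS1}, which we restate as Algorithm~\ref{alg}.
A sequence that stops is regarded as constant from then on.
Since every update is normalized, starting on the sphere is no restriction.
In \cite{NNSS1} the data are taken to be pairwise distinct with positive definite covariance matrix, but we need neither assumption.

Our starting point is the following bound.
Let $h\perp a$.
The point $\langle a,y_i\rangle(a+h)$ lies on the line $\R(a+h)$, so the distance from $y_i$ to this line is at most
$\|y_i-\langle a,y_i\rangle(a+h)\|=\|P_ay_i-\langle a,y_i\rangle h\|$.
Summing over $i$, we get
\begin{equation}\label{eq:major}
E\Big(\frac{a+h}{\|a+h\|}\Big)\le F_a(h):=\sum_{i=1}^N\big\|P_ay_i-\langle a,y_i\rangle h\big\|,
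\qquad F_a(0)=E(a).
\end{equation}

\begin{remark}
Up to constant summands, $F_a$ is a Fermat--Weber function on $a^\perp$ with points $P_ay_i/\langle a,y_i\rangle$ and weights $|\langle a,y_i\rangle|$.
The step \eqref{eq:classical} for $F_a$, taken from $0$, is exactly $h_a$, whether or not $a$ is an anchor direction.
Keeping the coefficients $\langle a,y_i\rangle$ fixed while the direction moves is familiar from alternating regression \cite{GZ79}.
For geodesic distances on manifolds of nonnegative curvature, a related comparison with a problem in the tangent space is used in \cite{AHT15}.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We prove two lemmas, recall the {\L}ojasiewicz inequality, and then deduce the theorem.

\begin{lemma}\label{lem:descent}
If $a\in\Sd$ is not critical, then
\[
E(a)-E(T(a))\ge\tfrac12\big(\|G_a\|-\alpha_a\big)\,\|T(a)-a\|>0 .
\]
\end{lemma}

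\begin{proof}
Write $h=h_a$.
For $k\in\cK_a$, the $k$-th summand of $F_a(h)$ equals $\|y_k\|\,\|h\|$.
To the other summands we apply
\[
\|u-v\|\le\frac{\|u\|^2+\|u-v\|^2}{2\|u\|}
=\|u\|-\frac{\langle u,v\rangle}{\|u\|}+\frac{\|v\|^2}{2\|u\|}
\]
with $u=P_ay_i\neq0$ and $v=\langle a,y_i\rangle h$.
By \eqref{eq:major} and \eqref{eq:sG}, this gives
\[
E(T(a))\le E(a)+\alpha_a\|h\|-\langle G_a,h\rangle+\tfrac12s_a\|h\|^2
=E(a)-\tfrac12\big(\|G_a\|-\alpha_a\big)\|h\|,
\]
since $\langle G_a,h\rangle=\|G_a\|\,\|h\|$ and $s_a\|h\|=\|G_a\|-\alpha_a$.
Finally, the angle $\vartheta\in(0,\frac\pi2)$ between $a$ and $T(a)$ satisfies
$\|h\|=\tan\vartheta\ge\vartheta\ge\|T(a)-a\|>0$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $b\in\Sd$. As $a\to b$ within $\Sd\setminus\cA$, we have
\begin{equation}\label{eq:limits}
P_bC_aa\to G_b\qquad\text{and}\qquad\|P_ba\|\,C_aa\to\alpha_b\,b .
\end{equation}
In particular, $C_aa/\|C_aa\|\to b$ if $b\in\cA$.
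\end{lemma}

\begin{proof}
If $b\notin\cA$, then $\alpha_b=0$ and both limits hold by continuity.
Let $b\in\cA$.
For $k\in\cK_b$ we have $y_k=\pm\|y_k\|\,b$, and therefore $\|P_ay_k\|=\|y_k\|\,\|P_ab\|=\|y_k\|\,\|P_ba\|$.
The summands of $C_aa$ with $i\notin\cK_b$ are continuous at $b$. Hence
\[
C_aa=\frac{\alpha_b\langle a,b\rangle}{\|P_ba\|}\,b+C_bb+o(1).
\]
Applying $P_b$ removes the first term and gives the first limit.
Multiplying by $\|P_ba\|\to0$ gives the second.
Since $\alpha_b>0$, normalizing the second limit gives the last claim.
\end{proof}

The following classical inequality is due to {\L}ojasiewicz \cite{Lo63,Lo65}, see also \cite{AMA05}.

\begin{theorem}\label{thm:loj}
Let $f$ be real analytic in a neighborhood of $b\in\R^d$.
Then there are $c,\rho>0$ and $\mu\in(0,1)$ such that
\[
\|\nabla f(x)\|\ge c\,|f(x)-f(b)|^{1-\mu}\qquad\text{whenever }\|x-b\|<\rho .
\]
\end{theorem}

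We now obtain the theorem of Neumayer, Nimmer, Setzer and Steidl.

\begin{theorem}\label{thm:main}
For all data and every starting direction, the whole sequence $\{a^{(r)}\}_r$ of Algorithm~\ref{alg} converges, and its limit is a critical point of $E$.
\end{theorem}

\begin{proof}
The algorithm stops only at a critical point, so assume that it never stops.
By Lemma~\ref{lem:descent}, the values $E(a^{(r)})$ decrease strictly, and no direction is visited twice.
Since $\cA$ is finite, we may discard finitely many iterates and assume that $a^{(r)}\notin\cA$ for all $r$.
Then $\alpha_{a^{(r)}}=0$, and every step is given by \eqref{eq:power}.
We first prove convergence, in two cases, and then show that the limit is critical.

\medskip\noindent
\textbf{Case 1:} Some accumulation point $b$ is not in $\cA$.
The numbers $e_r:=E(a^{(r)})-E(b)$ are positive and decrease to zero.
Take $c,\rho,\mu$ from Theorem~\ref{thm:loj} for $f(x)=E(x/\|x\|)$ at $b$.
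If $\|a^{(r)}-b\|<\rho$, then $\|G_{a^{(r)}}\|\ge c\,e_r^{1-\mu}$ by \eqref{eq:grad}.
The concavity of $t\mapsto t^\mu$ and Lemma~\ref{lem:descent} then give
\[
e_r^\mu-e_{r+1}^\mu\ge\mu\,e_r^{\mu-1}(e_r-e_{r+1})\ge\frac{c\mu}{2}\,\|a^{(r+1)}-a^{(r)}\| .
\]
By the triangle inequality, the numbers
\[
V_r:=\|a^{(r)}-b\|+\frac{2}{c\mu}\,e_r^\mu
\]
thus satisfy $V_{r+1}\le V_r$ whenever $V_r<\rho$.
A subsequence of $\{V_r\}_r$ tends to zero, because $b$ is an accumulation point.
Hence $V_r\to0$ and $a^{(r)}\to b$.

\medskip\noindent
\textbf{Case 2:} All accumulation points are in $\cA$.
Let $b^{(r)}$ be a point of $\cA$ nearest to $a^{(r)}$.
By compactness of the sphere, $a^{(r)}-b^{(r)}\to0$.
The last claim of Lemma~\ref{lem:limit}, applied at each of the finitely many anchors, gives $a^{(r+1)}-b^{(r)}\to0$.
Consequently $b^{(r+1)}-b^{(r)}\to0$.
As $\cA$ is finite, $b^{(r)}$ equals a fixed $b$ for all large $r$, and $a^{(r)}\to b$.

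\medskip\noindent
\textbf{The limit is critical.}
In either case, put $\delta_r:=\|P_ba^{(r)}\|$ and $\lambda_r:=\|C_{a^{(r)}}a^{(r)}\|$.
Since $C_{a^{(r)}}a^{(r)}=\lambda_ra^{(r+1)}$, taking norms in \eqref{eq:limits} yields
\begin{equation}\label{eq:ratio}
\lambda_r\delta_{r+1}\to\|G_b\|\qquad\text{and}\qquad\lambda_r\delta_r\to\alpha_b .
\end{equation}
The nonnegative numbers $\delta_r$ tend to zero, so $\delta_{r+1}\le\delta_r$ for infinitely many $r$.
Passing to the limit along these indices gives $\|G_b\|\le\alpha_b$.
\end{proof}

\section{Remarks on the Original Proof}\label{sec:remarks}

We indicate why the longer parts of \cite[Section~4]{NNSS1} are no longer needed.

\paragraph{Descent.}
In \cite[Lemma~4.2]{NNSS1}, the data are projected orthogonally onto the new line.
The normalization of $a+h_a$ then enters the computation, and the anchor step requires its own chain of estimates.
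The majorant \eqref{eq:major} does not contain the normalization, and an anchor only adds the term $\alpha_a\|h\|$.

\paragraph{Convergence.}
The results of \cite{ABS13} require two separate estimates.
One bounds the decrease from below by the squared step length, and the other bounds the gradient at the new iterate by the step length.
In \cite{NNSS1}, the second is verified through an upper bound for $s_a$ and a Lipschitz bound for the gradient, both of which break down near $\cA$.
In the product form of Lemma~\ref{lem:descent}, the factor $s_a$ does not appear, so none of these bounds is required.
We also do not need to know that the set of accumulation points is connected.

\paragraph{Anchor limits.}
In \cite[Lemma~4.4]{NNSS1}, the limit of $\|T(a)-b\|/\|a-b\|$ at an anchor $b$ is found by expanding the squared quotient term by term.
Measuring the distance to the line $\R b$, rather than to the point $b$, removes the singular terms exactly.
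No information is lost, because $\|P_ba\|=\frac12\|a-b\|\,\|a+b\|$ for unit vectors.
Indeed, if the algorithm does not stop and its limit $b$ lies in $\cA$, then \eqref{eq:ratio} gives the same rate
\[
\lim_{r\to\infty}\frac{\|a^{(r+1)}-b\|}{\|a^{(r)}-b\|}=\frac{\|G_b\|}{\alpha_b}.
\]

\section{Conclusions}\label{sec:concl}

The convergence theorem of \cite{NNSS1} follows from a Fermat--Weber majorant, one projection, and the classical {\L}ojasiewicz inequality.
That inequality is the only non-elementary ingredient, and its sole purpose is to show that an accumulation point outside the anchor set is the limit.
The anchor directions are handled by elementary arguments, which use that there are only finitely many of them.
For the higher-dimensional subspaces of \cite{NNSS2} the anchor set is in general infinite, and our proof does not cover that setting.

\end{document}
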